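# Empirical processes and $k$-wise unconditional log-concave measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mendelson and Paouris bounded the linear and quadratic empirical processes of an isotropic, unconditional, log-concave measure on $\mathbb R^n$ in terms of the exponential width of the indexing set. We study these bounds when the measure is only invariant under a $k$-wise independent group of sign changes. For large $n$ and $4\le k\le\log n$, put $r=(\log n)/k$. We construct such a measure for which the linear bound, for one vector, fails by a factor $c\sqrt{r/\log(er)}$, and the quadratic bound fails by a factor $cr/\log(er)$ at every sample size up to $\sqrt n$. Conversely, both bounds hold in expectation, with absolute constants, once $k\ge C\log^2n$. The exact threshold between $\log n$ and $\log^2n$ is left open.

**Résumé.** Nous étudions les estimations de Mendelson et Paouris pour une mesure log-concave isotrope sur $\mathbb R^n$, invariante par un groupe de changements de signes indépendants $k$ à $k$. Elles peuvent être en défaut si $k=o(\log n)$, et restent vraies en espérance dès que $k\ge C\log^2n$.

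## 1. Introduction

This note examines how much sign symmetry a log-concave measure needs for its empirical processes to be controlled by the exponential measure. We call a measure isotropic if it is symmetric and has identity covariance; see [5] for background. A vector $\varepsilon\in\{-1,1\}^n$ acts on $\mathbb R^n$ by coordinatewise multiplication.

**Definition 1.1** A subgroup $H\subset\{-1,1\}^n$ is *$k$-wise independent* if $\sum_{h\in H}\prod_{i\in I}h_i=0$ whenever $1\le|I|\le k$. A measure or random vector on $\mathbb R^n$ is *$k$-unconditional* if its law is invariant under some $k$-wise independent subgroup.

For $k\ge n$ this is the usual notion of unconditionality. For small $k$ it is a much weaker requirement, since there are $k$-wise independent groups with at most $4(en/k)^k$ elements.

Throughout, $G$ is a standard Gaussian vector, and $Z$ has independent symmetric exponential coordinates of variance one. The letters $c,C,c_1,\dots$ denote positive absolute constants. For a bounded symmetric set $T$, let
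$$\|x\|_{T^\circ}=\sup_{t\in T}\langle x,t\rangle,\qquad E(T)=\mathbb E\|Z\|_{T^\circ},\qquad d_2(T)=\sup_{t\in T}|t|.$$
Given independent copies $X_1,\dots,X_N$ of $X$, put
$$Q_N(X,T)=\mathbb E\sup_{t\in T}\Big|\frac1N\sum_{i=1}^N\langle X_i,t\rangle^2-\mathbb E\langle X,t\rangle^2\Big|,\qquad R_N(T)=\frac{d_2(T)E(T)}{\sqrt N}+\frac{E(T)^2}{N}.$$
Our starting point is [14, Theorem 1.8]; see [15] for the detailed treatment. Its linear part with $N=1$ is due to Latała [12].

**Theorem 1.2 (Mendelson–Paouris)** *If $X$ is isotropic, log-concave and unconditional, then for every $N$ and every bounded symmetric $T$,*
$$\mathbb E\Big\|\sum_{i=1}^NX_i\Big\|_{T^\circ}\le C\sqrt N\,E(T)\qquad\text{and}\qquad Q_N(X,T)\le CR_N(T).$$

**Question 1.3** *For which $k=k(n)$ does Theorem 1.2 extend, with absolute constants, to $k$-unconditional vectors?*

Without any symmetry assumption, the situation is understood. The comparison of Eldan and Lehec [8], combined with the recent third moment bound [6, 13], gives $\mathbb E\|X\|_{T^\circ}\le C\sqrt{\log n}\,E(T)$ for all isotropic log-concave vectors (see [3, Theorem 1.2]). Adamczak, Latała, Litvak, Pajor and Tomczak-Jaegermann [1] showed that the factor $\sqrt{\log n}$ is needed. Their example is a rotated exponential vector, so it satisfies Theorem 1.2 in another basis. Other symmetry groups have been used in variance estimates [2], but we know of no earlier work on Question 1.3.

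Our first result is that $k$ must be at least of order $\log n$. Its second part gives a failure that neither a change of basis nor additional dimensions can repair.

**Theorem 1.4** *There are absolute constants $c,C$ with the following property. Let $n\ge C$, $4\le k\le\log n$ and $r=(\log n)/k$.*

*(a) Put $L=\sqrt{r/\log(er)}$. There is an isotropic, log-concave, $k$-unconditional vector $X$ in $\mathbb R^n$ such that, for each $N\le\sqrt n$, some finite symmetric $T\subset S^{n-1}$ satisfies*
$$\mathbb E\|X\|_{T^\circ}\ge cL\,E(T)\qquad\text{and}\qquad Q_N(X,T)\ge cL^2R_N(T).$$

*(b) Put $L=\sqrt{r/\log\log n}$. There is an isotropic, log-concave, $k$-unconditional vector $X$ in $\mathbb R^n$ such that, for each $m$, each linear isometry $V:\mathbb R^n\to\mathbb R^m$ and each $N\le\sqrt n$, some finite symmetric $T\subset S^{n-1}$ satisfies*
$$\mathbb E\|X\|_{T^\circ}\ge cL\,E(VT)\qquad\text{and}\qquad Q_N(X,T)\ge cL^2R_N(VT).$$

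If $Y$ is isotropic, log-concave and unconditional in $\mathbb R^m$, then $\mathbb E\|V^*Y\|_{T^\circ}\le CE(VT)$. Thus, for $k=4$, no marginal of such a $Y$ dominates the vector in (b), in the sense of expected seminorms, with a constant below $c\sqrt{\log n/\log\log n}$. This is within a factor $C\sqrt{\log\log n}$ of the general upper bound.

Our second result shows that the threshold $\log n$ is correct up to squaring.

**Theorem 1.5** *There are absolute constants $c_1,C$ with the following property. Let $n\ge2$ and $k\ge c_1\log n$, and put $L=1+(\log n)/\sqrt k$. If $X$ is isotropic, log-concave and $k$-unconditional in $\mathbb R^n$, then for every $N$ and every bounded symmetric $T$,*
$$\mathbb E\Big\|\sum_{i=1}^NX_i\Big\|_{T^\circ}\le CL\sqrt N\,E(T)\qquad\text{and}\qquad Q_N(X,T)\le CL^2R_N(T).$$

In particular, the $2^n$ symmetries in Theorem 1.2 can be replaced by a suitable group of order at most $\exp(C\log^3n)$.

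The proof of Theorem 1.2 rests on the Bobkov–Nazarov inequality [4], namely $\|\langle X,t\rangle\|_{L_q}\le C\|\langle Z,t\rangle\|_{L_q}$ for all $q\ge 1$. That route is not available here, because the inequality fails for $k$-unconditional vectors whenever $k=o(n)$ (Remark 2.2). Instead, we show that Gaussian noise restores the missing symmetries.

**Theorem 1.6** *There are absolute constants $c_1,c_2$ with the following property. Let $n\ge2$, $k\ge c_1\log n$ and $\sigma\ge c_2(1+(\log n)/\sqrt k)$. Let $X$ be isotropic, log-concave and $k$-unconditional in $\mathbb R^n$, and independent of $G$. Then $X+\sigma G$ is within total variation distance $n^{-10}$ of an unconditional log-concave vector.*

We will repeatedly use Borell's lemma [5]: $(\mathbb E\|X\|^q)^{1/q}\le Cq\,\mathbb E\|X\|$ for every log-concave $X$, every seminorm and every $q\ge1$.

## 2. The example

The building block is an almost isotropic measure with exponential tails in many prescribed directions. Its potential is a Moreau envelope of the gauge of their convex hull.

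**Lemma 2.1** *Let $\Theta\subset S^{b-1}$ be finite and symmetric, and let $\lambda>0$ satisfy $|\Theta|e^{-\lambda^2/2}\le1/10$. There is a symmetric log-concave vector $Y$ in $\mathbb R^b$, invariant under every orthogonal map preserving $\Theta$, such that*

1. *$1/2\le\mathbb E\langle Y,v\rangle^2\le16$ for all $v\in S^{b-1}$;*
2. *$\Pr(\langle Y,\theta\rangle\ge u)\ge\frac12e^{-\lambda u}$ for all $\theta\in\Theta$ and $u\ge0$.*

**Proof.** Let $P=\{x:\langle x,\theta\rangle\le\lambda\text{ for all }\theta\in\Theta\}$ and
$$U(x)=\sup_{\xi\in P}\Big(\langle x,\xi\rangle-\frac{|\xi|^2}2\Big)=\frac{|x|^2}2-\frac{\operatorname{dist}(x,P)^2}2 .$$
This function is convex and has all the symmetries of $\Theta$.

A union bound gives $\Pr(G\in P)\ge0.9>\Phi(1)$, where $\Phi$ is the standard normal distribution function. By the Gaussian isoperimetric inequality,
$$\Pr(\operatorname{dist}(G,P)>u)\le1-\Phi(1+u)\le e^{-(1+u)^2/2}.$$
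Therefore
$$\mathbb Ee^{\operatorname{dist}(G,P)^2/2}\le1+\int_0^\infty ue^{u^2/2}e^{-(1+u)^2/2}\,du\le2 .$$
Hence $e^{-U}$ is integrable, and the probability density $f$ proportional to it is at least half the standard Gaussian density. Let $Y$ have density $f$.

For a unit vector $v$, the density $f_v$ of $\langle Y,v\rangle$ is at least half the standard normal density. This gives $\mathbb E\langle Y,v\rangle^2\ge1/2$ and $f_v(0)^2\ge1/(8\pi)$. Since $f_v$ is even and log-concave, Hensley's inequality [9] gives $f_v(0)^2\,\mathbb E\langle Y,v\rangle^2\le1/2$. So the variance is at most $4\pi<16$.

Finally, $U(x+u\theta)\le U(x)+\lambda u$ by the definition of $P$. Thus
$$\Pr(\langle Y,\theta\rangle\ge u)=\int_{\langle x,\theta\rangle\ge0}f(x+u\theta)\,dx\ge\tfrac12e^{-\lambda u}.\qquad\blacksquare$$

We take the directions from a Gilbert–Varshamov code. Let $2\le k\le b$, and choose an integer $q$ with $(eb/k)^k<2^q\le2(eb/k)^k$. Pick $w_1,\dots,w_b\in\mathbb F_2^q$ successively, so that none is a sum of fewer than $k$ of its predecessors, the empty sum included. This is possible because $\sum_{i<k}\binom bi<2^q$. Any $k$ of these vectors are linearly independent. Hence
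$$H=\big\{\pm\big((-1)^{y\cdot w_i}\big)_{i\le b}:\ y\in\mathbb F_2^q\big\}$$
is a $k$-wise independent group with at most $4(eb/k)^k$ elements.

Apply Lemma 2.1 with $\Theta=H/\sqrt b$ and $\lambda=C\sqrt{k\log(eb/k)}$. Since $Y$ is $H$-invariant and $k\ge2$, its covariance is a diagonal matrix $\Delta^2$, and $2^{-1/2}\le\Delta_{ii}\le4$. The vector $Y^0=\Delta^{-1}Y$ is isotropic, log-concave and $H$-invariant.

For $\theta\in\Theta$, put $t(\theta)=\Delta\theta/|\Delta\theta|$. The denominator does not depend on $\theta$, and
$$\|t(\theta)\|_\infty\le\frac6{\sqrt b},\qquad \Pr\big(\langle Y^0,t(\theta)\rangle\ge u\big)\ge\tfrac12e^{-4\lambda u}\quad(u\ge0).\tag{1}$$
We compare this with the moment form of Bernstein's inequality,
$$\|\langle Z,t\rangle\|_{L_p}\le C\big(\sqrt p\,|t|+p\|t\|_\infty\big),\qquad p\ge1.\tag{2}$$

**Remark 2.2** Take $b=n$ and $t=t(\theta)$. By (1) and (2), $\|\langle Y^0,t\rangle\|_{L_n}\ge cn/\lambda$, whereas $\|\langle Z,t\rangle\|_{L_n}\le C\sqrt n$. The constant in the Bobkov–Nazarov inequality for $k$-unconditional vectors is therefore at least $c\sqrt{n/(k\log(en/k))}$.

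**Proof of Theorem 1.4.** Let $p=\lceil\log n\rceil$. In case (a), take $b=p$ and let $V$ be the identity. In case (b), take $b=p^2$. In both cases $k\le b$ and $\sqrt p/\lambda\ge cL$.

Split the coordinates into $M=\lfloor n/b\rfloor$ blocks of size $b$ and a remainder. Let $X$ consist of independent copies of $Y^0$ on the blocks and independent standard Gaussians on the remainder. It is isotropic and log-concave. It is also invariant under the $k$-wise independent group $H^M\times\{-1,1\}^{n-Mb}$.

We claim that each block $j$ supports a vector $t_j$ of the form $t(\theta)$ with
$$\|Vt_j\|_\infty\le8/\sqrt p.\tag{3}$$
In case (a), this follows from (1). In case (b), let $v_1,\dots,v_m\in\mathbb R^b$ be the restrictions of the rows of $V$ to the block. Then $|v_i|\le1$ and $\sum_i|v_i|^2=b$. If $\theta$ is uniform in $\Theta$, the signs of $t(\theta)$ are four-wise independent. Hence
$$\mathbb E_\theta\sum_{i=1}^m\langle v_i,t(\theta)\rangle^4\le3\sum_{i=1}^m\Big(\frac{36|v_i|^2}b\Big)^2\le\frac{3\cdot36^2}{p^2}<\frac{8^4}{p^2},$$
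and some $\theta$ satisfies (3).

Put $\ell=\lceil N/p\rceil\le\sqrt n$ and
$$T=\Big\{\ell^{-1/2}\sum_{j\in J}\eta_jt_j:\ J\subset\{1,\dots,M\},\ |J|=\ell,\ \eta_j=\pm1\Big\}\subset S^{n-1}.$$
By (2), (3) and $M^{1/p}\le e$,
$$E(VT)\le\sqrt\ell\;\mathbb E\max_{j\le M}|\langle Z,Vt_j\rangle|\le C\sqrt{\ell p}.\tag{4}$$
Since $\ell p\ge N$, it follows that $R_N(VT)\le C\ell p/N$.

On the other hand, the events $\{\langle X,t_j\rangle\ge(\log n)/(16\lambda)\}$ are independent. By (1), each has probability at least $\frac12n^{-1/4}$. The expected number that occur is at least $n^{3/4}/(4p^2)$, which exceeds $2\sqrt n+8$ for large $n$. By Chebyshev's inequality, at least $\ell$ of them occur with probability at least $1/2$. Thus
$$\mathbb E\|X\|_{T^\circ}\ge c\sqrt\ell\,p/\lambda\ge c'L\sqrt{\ell p}.\tag{5}$$
Together with (4), this proves the linear assertion.

The right side of (5) exceeds $2$ for large $n$. Conditioning on $X_1$ and applying Jensen's inequality,
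$$Q_N(X,T)\ge\frac1N\,\mathbb E\sup_{t\in T}|\langle X,t\rangle^2-1|\ge\frac{(\mathbb E\|X\|_{T^\circ})^2-1}N\ge\frac{cL^2\ell p}N\ge c'L^2R_N(VT).\qquad\blacksquare$$

## 3. Restoring the symmetries

We use Eldan's stochastic localization [7], running the processes of $X$ and $\varepsilon X$ with one Brownian motion. Klartag and Lehec [11] used such a coupling for exponential tilts, and the Malliavin derivative of the process was studied by Mikulincer and Shenfeld [16]. The new point is that, under $k$-unconditionality, the difference of the two barycenters has no Wiener chaos of order below $k$. This forces its second moment to grow rapidly in time. As that moment is at most $4n$, it must be very small at earlier times.

Let $X$ have a compactly supported, isotropic, log-concave law $\mu$. Let $\mu_{s,y}$ be the probability measure proportional to $e^{\langle y,x\rangle-s|x|^2/2}\,d\mu(x)$. Denote its barycenter by $a(s,y)$ and its covariance by $A(s,y)=\nabla_ya(s,y)$. For a standard Brownian motion $W$, solve
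$$y_s=W_s+\int_0^sa(u,y_u)\,du,$$
and put $a_s=a(s,y_s)$ and $A_s=A(s,y_s)$. We need the following standard facts (see [10] and [11, Section 2]).

- The vector $y_s$ has the law of $sX+\sqrt s\,G$.
- We have $a_0=0$, $da_s=A_s\,dW_s$ and $\mathbb E|a_s|^2\le n$.
- We have $A_0=\mathrm{Id}$ and $0\le A_s\le s^{-1}\mathrm{Id}$.
- We have $dA_s=\sum_iK_{i,s}\,dW_{i,s}-A_s^2\,ds$, where $K_{i,s}=\int(x-a_s)_i\,(x-a_s)^{\otimes2}\,d\mu_{s,y_s}$.

We also need a theorem of Letwin [13, Theorem 1.2 and the proof of Theorem 1.1]; see also [6] and [3, Corollary A.4]. It states that every centered log-concave vector $\zeta$ with identity covariance satisfies
$$\|\mathbb E\langle\zeta,v\rangle\,\zeta\otimes\zeta\|_{HS}^2\le8|v|^2\qquad\text{for all }v.\tag{6}$$
The next lemma follows from (6) by a standard argument, which we include for completeness. For matrices, $\|\cdot\|$ is the operator norm.

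**Lemma 3.1** *If $\tau=\inf\{s:\|A_s\|\ge2\}$, then $\Pr(\tau\le s)\le ne^{-1/(128s)}$ for all $s>0$.*

**Proof.** For a unit vector $v$ and $s\le\tau$, a linear change of variables in (6) gives
$$\sum_i|K_{i,s}v|^2=\Big\|\int\langle x-a_s,v\rangle(x-a_s)^{\otimes2}\,d\mu_{s,y_s}\Big\|_{HS}^2\le8\|A_s\|^3\le64 .$$
For $\beta>0$, the second derivative of $A\mapsto\operatorname{tr}e^{\beta A}$ in a symmetric direction $K$ is at most $\beta^2\operatorname{tr}(e^{\beta A}K^2)$. By Itô's formula, the drift of $\operatorname{tr}e^{\beta A_s}$ before time $\tau$ is at most $32\beta^2\operatorname{tr}e^{\beta A_s}$. Hence
$$e^{2\beta}\Pr(\tau\le s)\le\mathbb E\operatorname{tr}e^{\beta A_{s\wedge\tau}}\le ne^{\beta+32\beta^2s}.$$
Take $\beta=1/(64s)$. $\blacksquare$

Now assume that $\mu$ is invariant under a $k$-wise independent group $H$. Fix an arbitrary $\varepsilon\in\{-1,1\}^n$. Let $\tilde y_s,\tilde a_s,\tilde A_s,\tilde\tau$ be the objects associated with $\varepsilon X$ and the same $W$. Put
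$$\xi_s=a_s-\tilde a_s,\qquad\delta_s=\|A_s-\tilde A_s\|_{HS},\qquad\varphi(s)=\mathbb E|\xi_s|^2=\int_0^s\mathbb E\delta_u^2\,du .$$
The function $\varphi$ is continuously differentiable, nondecreasing and at most $4n$.

The drift $a(s,\cdot)$ is smooth with uniformly bounded derivative. So $a_s$ is Malliavin differentiable [17, Theorem 2.2.1], and for $u\le s$,
$$D_ua_s=A_sJ_{u,s},\qquad\text{where}\quad\partial_sJ_{u,s}=A_sJ_{u,s},\quad J_{u,u}=\mathrm{Id}.\tag{7}$$
The same holds with tildes.

**Lemma 3.2** *For every $s>0$, $\;k\varphi(s)\le\mathbb E\int_0^s\|D_u\xi_s\|_{HS}^2\,du$.*

**Proof.** Write $a_s=F(W)$. Uniqueness for the equation defining $y$ gives $\tilde a_s=\varepsilon F(\varepsilon W)$. It also gives $F(W)=hF(hW)$ for $h\in H$. Consider the Wiener chaos expansion
$$F_{i_0}(W)=\sum_{q\ge0}\ \sum_{i_1,\dots,i_q}\ \int_{0<u_1<\dots<u_q<s}f_{i_0,\dots,i_q}(u_1,\dots,u_q)\,dW_{i_1,u_1}\cdots dW_{i_q,u_q}.$$
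Replacing $F(W)$ by $\varepsilon F(\varepsilon W)$ multiplies $f_{i_0,\dots,i_q}$ by $\prod_{i\in I}\varepsilon_i$. Here $I$ is the set of indices that occur an odd number of times among $i_0,\dots,i_q$.

Let $q<k$, so that $|I|\le k$. If $I$ is empty, the kernel is unchanged. Otherwise, averaging the identity $F(W)=hF(hW)$ over $H$ shows that the kernel is zero. Thus $\xi_s$ has no component of order below $k$.

The lemma follows, since $\mathbb E\int_0^s\|D_u\xi_s\|_{HS}^2\,du$ is the sum over $q$ of $q$ times the squared $L_2$ norm of the component of order $q$ [17, Proposition 1.2.2]. $\blacksquare$

**Lemma 3.3** *If $n\ge2$ and $k\ge c_1\log n$, then $\varphi(s)\le5n^{-29}$ for all $s\le c\min\{1,k/\log^2n\}$.*

**Proof.** Let $\rho=\min\{\tau,\tilde\tau\}$ and $s_0=c_0/\log n$. If $c_0$ is a small enough absolute constant, then $s_0\le1/2$, and Lemma 3.1 gives
$$\mathbb E\,\rho^{-2}\mathbf 1_{\{\rho<s_0\}}\le\sum_{j\ge0}\frac{4^{j+1}}{s_0^2}\cdot2n\exp\Big(-\frac{2^j}{128s_0}\Big)\le n^{-30}.\tag{8}$$

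Put $\alpha_v=\max\{\|A_v\|,\|\tilde A_v\|\}$ and $\Lambda_{u,s}=\exp\int_u^s\alpha_v\,dv$. Both $\|J_{u,s}\|$ and $\|\tilde J_{u,s}\|$ are at most $\Lambda_{u,s}$. By (7) and Duhamel's formula,
$$D_u\xi_s=(A_s-\tilde A_s)J_{u,s}+\tilde A_s\int_u^sJ_{v,s}(A_v-\tilde A_v)\tilde J_{u,v}\,dv .$$
Since $\|\tilde A_s\|\le1/s$, we obtain
$$\|D_u\xi_s\|_{HS}^2\le2\Lambda_{u,s}^2\Big(\delta_s^2+\frac1s\int_0^s\delta_v^2\,dv\Big).$$

Let $s_0\le s\le1$ and $\rho_0=\min\{\rho,s_0\}$. We have $\alpha_v\le2$ for $v\le\rho_0$, and $\alpha_v\le1/v$ always. Hence $\Lambda_{u,s}\le e^2s/\max\{u,\rho_0\}$, and $\int_0^s\Lambda_{u,s}^2\,du\le2e^4s^2/\rho_0$. Lemma 3.2 now yields
$$k\varphi(s)\le4e^4\,\mathbb E\Big[\frac1{\rho_0}\Big(s^2\delta_s^2+s\int_0^s\delta_v^2\,dv\Big)\Big].$$

Since $A_v$ and $\tilde A_v$ are positive semidefinite, $\delta_v^2\le n\alpha_v^2$. On the event $\{\rho<s_0\}$, the expression in square brackets is therefore at most $\rho^{-1}n(1+4\rho+\rho^{-1})\le6n\rho^{-2}$. On the complement, $\rho_0=s_0$. By (8),
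$$k\varphi(s)\le\frac{4e^4}{s_0}\big(s^2\varphi'(s)+\varphi(s)\big)+24e^4n^{-29}.$$

Choose $c_1$ so that $k\ge\max\{8e^4/s_0,\ 480e^4\log n\}$, and put $\omega=ks_0/(8e^4)$. The last inequality implies
$$\varphi'(s)\ge\frac\omega{s^2}\big(\varphi(s)-n^{-29}\big),\qquad s_0\le s\le1.$$
So $(\varphi(s)-n^{-29})e^{\omega/s}$ is nondecreasing on $[s_0,1]$.

Let $s_1=\min\{1/2,\ \omega/(60\log n)\}$. The choice of $c_1$ ensures that $s_1\ge s_0$. Comparing the values at $s_1$ and at $1$,
$$\varphi(s_1)\le n^{-29}+4ne^{-\omega/(2s_1)}\le5n^{-29}.$$
It remains to note that $\varphi$ is nondecreasing and that $s_1\ge c\min\{1,k/\log^2n\}$. $\blacksquare$

**Proof of Theorem 1.6.** Put $s=2/\sigma^2$. If $c_2$ is large enough, then $s\le1/2$ and $s$ lies in the range of Lemma 3.3.

Suppose first that $X$ is compactly supported. Since $y_s-\tilde y_s=\int_0^s\xi_u\,du$, we have $\mathbb E|y_s/s-\tilde y_s/s|^2\le\varphi(s)$. In terms of the quadratic Wasserstein distance $\mathcal W_2$,
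$$\mathcal W_2\big(X+s^{-1/2}G,\ \varepsilon X+s^{-1/2}G\big)^2\le5n^{-29}\qquad\text{for every }\varepsilon\in\{-1,1\}^n.\tag{9}$$

For general $X$, condition on $\{|X|\le R\}$. The conditioned law is $H$-invariant, so its covariance is diagonal. Rescaling the coordinates makes it isotropic and keeps it $H$-invariant. These laws converge to the law of $X$ in $\mathcal W_2$ as $R\to\infty$, so (9) holds for $X$ too.

Let $f$ be the density of $X+\sigma G$, which is positive and log-concave, and let $f_\varepsilon(x)=f(\varepsilon x)$. Adding a further independent copy of $s^{-1/2}G$ to the two vectors in (9) produces the densities $f$ and $f_\varepsilon$. The relative entropy between $N(x,s^{-1}\mathrm{Id})$ and $N(x',s^{-1}\mathrm{Id})$ is $s|x-x'|^2/2$. By joint convexity of relative entropy,
$$\int f\log(f/f_\varepsilon)\le\tfrac s2\cdot5n^{-29}\le2n^{-29}.$$

The geometric mean $g=\prod_\varepsilon f_\varepsilon^{2^{-n}}$ is log-concave and unconditional. By the arithmetic–geometric mean inequality, $z=\int g\le1$. Consequently,
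$$\int f\log\frac f{g/z}=2^{-n}\sum_\varepsilon\int f\log\frac f{f_\varepsilon}+\log z\le2n^{-29}.$$
By Pinsker's inequality, a vector with density $g/z$ has the required property. $\blacksquare$

**Proof of Theorem 1.5.** We may assume that $n$ is large. Indeed, after increasing $c_1$, the remaining cases have $k\ge n$ and are covered by Theorem 1.2.

Let $\sigma=c_2L$ and $\bar X=X+\sigma G$. By Theorem 1.6, we can couple $\bar X$ with an unconditional log-concave vector $Y$ so that $\Pr(\bar X\ne Y)\le n^{-10}$. For any seminorm, the Cauchy–Schwarz inequality and Borell's lemma give
$$\mathbb E\|\bar X\|\le\mathbb E\|Y\|+Cn^{-5}\,\mathbb E\|\bar X\|.$$
The same holds with $\bar X$ and $Y$ exchanged. Hence
$$\tfrac12\mathbb E\|Y\|\le\mathbb E\|\bar X\|\le2\,\mathbb E\|Y\|.\tag{10}$$

Applying (10) and Borell's lemma to the coordinates, we can write $Y=\Delta Y^0$. Here $Y^0$ is isotropic, log-concave and unconditional, and $\Delta$ is diagonal with $0<\Delta_{ii}\le C\sigma$. The contraction principle gives $E(\Delta T)\le C\sigma E(T)$, and clearly $d_2(\Delta T)\le C\sigma d_2(T)$. Theorem 1.2, applied to $Y^0$ and $\Delta T$, therefore yields
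$$\mathbb E\|Y\|_{T^\circ}\le C\sigma E(T),\qquad Q_N(Y,T)\le C\sigma^2R_N(T).\tag{11}$$

By Jensen's inequality, (10) and (11),
$$\mathbb E\|X\|_{T^\circ}\le\mathbb E\|\bar X\|_{T^\circ}\le C\sigma E(T).$$
The vector $N^{-1/2}\sum_iX_i$ is again isotropic, log-concave and $k$-unconditional. Applying this estimate to it proves the linear bound.

For the quadratic bound, the conditional expectation of $\langle\bar X,t\rangle^2-\mathbb E\langle\bar X,t\rangle^2$ given $X$ equals $\langle X,t\rangle^2-|t|^2$. So $Q_N(X,T)\le Q_N(\bar X,T)$ by Jensen's inequality.

The matrix $B=\bar X\otimes\bar X-Y\otimes Y$ vanishes when $\bar X=Y$. By the Cauchy–Schwarz inequality and Borell's lemma, $\mathbb E\|B\|_{HS}^2\le C\sigma^4n^2\cdot n^{-5}$. Taking independent copies of the coupled pair,
$$Q_N(\bar X,T)\le Q_N(Y,T)+d_2(T)^2\,\mathbb E\Big\|\frac1N\sum_{i=1}^N(B_i-\mathbb EB)\Big\|_{HS}\le Q_N(Y,T)+\frac{C\sigma^2d_2(T)^2}{\sqrt N}.$$
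Since $T$ is symmetric, $d_2(T)\le CE(T)$. Together with (11), this completes the proof. $\blacksquare$

We end with what remains of Question 1.3. For the linear bound on sets of at most $n$ points, the threshold is exactly of order $\log n$. Necessity follows from Theorem 1.4(a) with $N=1$, where $|T|=2M\le n$.

For sufficiency, let $k\ge\max\{2,\log n\}$. Every marginal of $X=(x_i)$ on $k$ coordinates is unconditional. So a mixed moment of degree at most $k$ vanishes if some exponent is odd. Otherwise it satisfies $\mathbb E\prod x_i^{q_i}\le\prod\mathbb E(Cz_i)^{q_i}$ by [4], where $Z=(z_i)$. Expanding even powers gives $\|\langle X,t\rangle\|_{L_q}\le C\|\langle Z,t\rangle\|_{L_q}$ for even $q\le k$. By the regularity of log-concave moments, this extends to $q\le C\log n$. The chaining argument of [14, Theorem 1.7] uses no higher moments when $|T|\le n$.

For arbitrary sets, we do not know whether $\log^2n$ can be lowered to $\log n$.
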